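# Sign Coupling in Distributed Optimization with Coupled Constraints: Sharp Gains and Near-Optimal Fault Tolerance on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex optimization with coupled inequality constraints in which $N$ agents reconcile their local multipliers through an $\ell_1$ penalty. The local problems are arbitrary, but they are assigned to the nodes at random. We first determine the gain needed for exactness on every connected graph up to a factor $\ln N$, and show that this factor cannot be improved. We then let an adaptive adversary corrupt a fraction $\varepsilon$ of the links in every round. On every connected graph, the sampled primal-dual sign dynamics comes within a factor $O(\ln(1/\varepsilon))$ of the minimax error of all distributed algorithms after $\varepsilon^{-2}$ rounds. Neither the factor nor the number of rounds depends on the network. On bounded-degree graphs of isoperimetric dimension at least two, the error is $O(\varepsilon\ln(1/\varepsilon))$.

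## I. Introduction

In network resource allocation, many agents minimize a sum of private costs under a few shared constraints. Liang, Zeng and Hong [1] proposed a very economical method for this task. Each agent keeps a copy of the multiplier, disagreement across a link is charged by an $\ell_1$ penalty with gain $K$, and the agents follow the primal-dual subgradient flow. There is no auxiliary state, and neighbors interact only through signs. However, the gain required in [1] is proportional to the number $N$ of agents. The gain multiplies both the chattering of a sampled implementation and the effect of a wrong sign, so its size decides whether the method is useful on a large network.

The same penalty has been studied for consensus optimization. Ben-Ameur, Bianchi and Jakubowicz [2] characterized exactness by a cut condition and observed that the penalty limits the influence of stubborn agents. Zhang, You and Başar [3] gave a sufficient gain that is linear in $N$ and tight in some instances. Peng, Li and Ling [4] bounded the error under Byzantine attacks. Their bound grows with the gain, and the error caused by a gain below their threshold is left as an unspecified constant. Other defenses use robust aggregation [5]–[7]. The guarantees in [5], [6] require the faulty weight at each node to be below the algebraic connectivity, which on a large unweighted grid excludes even one faulty neighbor. These guarantees are for the worst placement of the data.

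Here we ask what the method of [1] achieves for a typical placement, and whether any other method can do better. There are two answers.

1. Let $\kappa_2$ be the minimum of $|\partial S|/\sqrt{|S|}$ over sets $S$ of at most $N/2$ nodes, where $\partial S$ is the set of links leaving $S$. A gain of order $\ln N/\kappa_2$ is exact with high probability, and a gain of order $1/\kappa_2$ can be necessary. In isoperimetric dimension $d$, the sharp orders are $N^{1/d-1/2}$ for $d<2$, $\ln N$ for $d=2$, and $(\ln N)^{1/d}$ for $d>2$ (Theorem 4.1 and Section V).
2. If a fraction $\varepsilon$ of the links may be corrupted, every algorithm has error at least a constant times an explicit graph parameter $\sigma_{\mathcal G}(\varepsilon)$. The sampled sign dynamics has error $O(\sigma_{\mathcal G}(\varepsilon)\ln(1/\varepsilon))$ (Theorems 4.2 and 4.3).

Comparing the fluctuation $\sqrt{|S|}$ with the boundary $|\partial S|$ is the Imry–Ma heuristic [8]. On lattices it has been made rigorous by multiscale arguments [9], and the related matching problems have the exponents $3/4$ for $d=2$ and $1/d$ for $d\ge3$ [10], [11]. For grids and several other families, logarithmic bounds also follow from the pseudoinverse estimates in [12]. On general graphs, the decompositions of [13] give the first answer with a higher power of $\ln N$. The second answer needs estimates that do not involve $N$ at all. We obtain them from a local form of the flow–metric duality of Leighton and Rao [14] that has no logarithmic loss.

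Section II collects two elementary tools and Section III states the model. Section IV contains the theorems, Section V gives examples, and Section VI concludes.

*Notations:* For vectors, $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the $\ell_1$, $\ell_2$ and maximum norms. For sets, $|\cdot|$ is cardinality. We write $u_+$ for the positive part of $u$, and $u(S)=\sum_{i\in S}u_i$. The letters $c,C$ denote positive absolute constants, and $C_d$ depends only on $d$.

## II. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes and $m$ links, and let $\mathcal N_i$ be the set of neighbors of $i$. Orient the links arbitrarily and let $B\in\mathbb R^{m\times N}$ be the incidence matrix, so that $|Bu|=\sum_{\{i,j\}\in\mathcal E}|u_i-u_j|$. For real $d\ge1$ and for $\xi\in\mathbb R^N$ with $\xi(\mathcal V)=0$, define

$$
\kappa_d\triangleq\min_{\emptyset\ne S\subsetneq\mathcal V}\frac{|\partial S|}{\min\{|S|,N-|S|\}^{1-1/d}},\qquad
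\|\xi\|_*\triangleq\max_{\emptyset\ne S\subsetneq\mathcal V}\frac{\xi(S)}{|\partial S|}.
$$

A family of graphs has *isoperimetric dimension at least $d$* if $\kappa_d$ is bounded away from zero on it.

**Lemma 2.1.**

1. If $u\ge0$ has at most $s$ nonzero entries, where $1\le s<N$, then
$$|u|\le \frac{s}{\kappa_d\min\{s,N-s\}^{1-1/d}}\,|Bu|.$$
2. If $\xi(\mathcal V)=0$, then $\xi^Tu\le\|\xi\|_*|Bu|$ for all $u$. If $B^Tz=\xi$, then $\|\xi\|_*\le\|z\|_\infty$.

*Proof.* With $S_t=\{i:u_i>t\}$ we have $|Bu|=\int|\partial S_t|\,dt$. Part 1) follows from $|u|=\int_0^\infty|S_t|\,dt$, because the displayed coefficient is nondecreasing in $s$. Part 2) follows from $\xi^Tu=\int\xi(S_t)\,dt$ and $\xi(S)=z^TB\mathbf 1_S$. ∎

**Lemma 2.2.** Let $\xi$ be a uniformly random permutation of a fixed vector whose entries sum to zero and lie in an interval of length $2b$. For every nonzero $a\in\mathbb R^N$ and $t>0$,

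$$
\mathbb Ee^{a^T\xi}\le e^{b^2\|a\|^2},\qquad
\mathbb P(|a^T\xi|>t)\le2e^{-t^2/(4b^2\|a\|^2)},\qquad
\mathbb E|a^T\xi|\le\sqrt2\,b\|a\|.
$$

*Proof.* The entries of a random permutation are negatively associated [15]. In particular, $\mathbb E\prod_ih_i(\xi_i)\le\prod_i\mathbb Eh_i(\xi_i)$ for nonnegative increasing $h_i$, and the same holds for $-\xi$. With Hoeffding's lemma, this gives $\mathbb Ee^{\pm a^T\xi}\le e^{b^2\|a\|^2/2}$ for $a\ge0$. For general $a$, split it into positive and negative parts and apply the Cauchy–Schwarz inequality. The second bound is Chernoff's. Replacing $a$ by $ta$ in the first bound and letting $t\to0$ gives $\mathbb E(a^T\xi)^2\le2b^2\|a\|^2$, which implies the third. ∎

## III. Problem Formulation

Node $i$ holds a local problem $(f_i,\boldsymbol g_i,\Omega_i)$, where $\boldsymbol g_i=(g_{i1},\dots,g_{iM})^T$. With $\Omega=\prod_i\Omega_i$, the network has to solve

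$$
\min_{\boldsymbol x\in\Omega}\ f(\boldsymbol x)\triangleq\sum_if_i(x_i)\quad\text{s.t.}\quad \boldsymbol g(\boldsymbol x)\triangleq\sum_i\boldsymbol g_i(x_i)\le\mathbf 0.\tag{1}
$$

The Lagrangian is $\mathcal L(\boldsymbol x,\lambda)=f(\boldsymbol x)+\lambda^T\boldsymbol g(\boldsymbol x)$.

**Assumption 3.1.**

1. (Convexity) Each $\Omega_i$ is compact and convex. Near $\Omega_i$, the function $f_i$ is strictly convex and each $g_{ik}$ is convex. Slater's condition holds.
2. (Bounds) Some optimal multiplier $\lambda^*$ lies in $[0,\Lambda/2]^M$. Each $\Omega_i$ has diameter at most $D$. On $\Omega_i$ we have $|g_{ik}|\le b$, and the subgradients of $f_i+\lambda^T\boldsymbol g_i$ have norm at most $L$ for all $\lambda\in[0,\Lambda]^M$.
3. (Random placement) A fixed list of $N$ local problems, called the *population*, is assigned to the nodes by a uniformly random bijection.

Let $\boldsymbol x^*$ be the unique solution of (1) and $f^*=f(\boldsymbol x^*)$. The quality of an allocation is measured by

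$$
\operatorname{err}(\boldsymbol x)\triangleq\frac1N\Big(f(\boldsymbol x)-f^*+\Lambda|\boldsymbol g(\boldsymbol x)_+|\Big).
$$

Since $f(\boldsymbol x)-f^*\ge-\lambda^{*T}\boldsymbol g(\boldsymbol x)\ge-\frac\Lambda2|\boldsymbol g(\boldsymbol x)_+|$, this quantity bounds both $|f(\boldsymbol x)-f^*|/N$ and $\Lambda|\boldsymbol g(\boldsymbol x)_+|/(2N)$.

A *distributed algorithm* runs for a finite number $T$ of rounds of communication between neighbors, after which node $i$ outputs $\hat x_i\in\Omega_i$. Initially each node knows $\mathcal G$, the parameters and its own local problem. Memory, computation, message length and shared randomness are unrestricted.

An *$\varepsilon$-adversary* chooses a set $F_t\subseteq\mathcal E$ in round $t$ and replaces the messages on these links arbitrarily. It may know the placement and the whole history. Its only restriction is the average budget

$$
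\mathbb E\Big[\frac1T\sum_{t=0}^{T-1}|F_t|\Big]\le\varepsilon m.
$$

Three features of this model deserve mention.

- The local problems need not be similar. Independent and identically distributed agents are included by conditioning on the population.
- Faults may move from round to round, may surround a node, and may disconnect the graph.
- Nothing is assumed about degrees, expansion or symmetry of $\mathcal G$. Some assumption on the placement is necessary, as Example 5.1 shows.

All lower bounds use one dispatch problem, with loads $\eta_i\in\{-1,1\}$ and a parameter $\theta\in(0,1]$:

$$
f_i(x)=\psi(x)\triangleq2x+\sqrt{\theta^2+x^2},\qquad g_i(x)=\eta_i-x,\qquad\Omega_i=[-2,2].\tag{2}
$$

With $\bar\eta=\eta(\mathcal V)/N$, its solution is $x_i^*=\bar\eta$ and $\lambda^*=\psi'(\bar\eta)\in(1,3)$. It satisfies parts 1) and 2) of Assumption 3.1 with $(M,b,D,L,\Lambda)=(1,3,4,5,6)$.

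## IV. Main Results

We first reduce exactness to a flow problem and construct the flows. We then determine the gain, analyze the algorithm under faults, and prove the lower bound for all algorithms.

### A. Modified Lagrangian Function and Exactness

Let $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_N)\in\mathbb R_+^{MN}$, and let $\lambda^k=(\lambda_{ik})_{i\in\mathcal V}$ collect the copies of the $k$th multiplier. The modified Lagrangian and the dynamics of [1] are

$$
\tilde{\mathcal L}(\boldsymbol x,\boldsymbol\lambda)=\sum_i\big(f_i(x_i)+\lambda_i^T\boldsymbol g_i(x_i)\big)-K\sum_k|B\lambda^k|,
$$

$$
\dot{\boldsymbol x}\in-\partial_{\boldsymbol x}\tilde{\mathcal L}-\mathcal N_\Omega(\boldsymbol x),\qquad
\dot{\boldsymbol\lambda}\in-\partial_{\boldsymbol\lambda}(-\tilde{\mathcal L})-\mathcal N_{\mathbb R_+^{MN}}(\boldsymbol\lambda),\tag{3}
$$

where $\mathcal N_\Omega$ and $\mathcal N_{\mathbb R^{MN}_+}$ are normal cones. Call $K$ *exact* if the saddle points of $\tilde{\mathcal L}$ are precisely those of $\mathcal L$, with the multiplier repeated at every node. Define

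$$
\xi^k_i\triangleq g_{ik}(x_i^*)-\frac1N\sum_jg_{jk}(x_j^*),\qquad K^*\triangleq\max_k\|\xi^k\|_*.
$$

The solution of (1) is permuted together with the population. Hence Lemma 2.2 applies to each $\xi^k$. Since $\boldsymbol g(\boldsymbol x^*)\le\mathbf 0$, all $\boldsymbol\lambda\ge\mathbf 0$ satisfy

$$
\tilde{\mathcal L}(\boldsymbol x^*,\boldsymbol\lambda)\le f^*+\sum_k\big((\xi^k)^T\lambda^k-K|B\lambda^k|\big).\tag{4}
$$

The next lemma combines the cut condition of [2] with the Lyapunov argument of [1].

**Lemma 4.1.** If $K>K^*$, then $K$ is exact. Along every solution of (3), $\boldsymbol x(t)\to\boldsymbol x^*$ and the local multipliers coincide after a finite time. If $K<\|\xi^k\|_*$ for some $k$ with $\lambda_k^*>0$, then $K$ is not exact.

*Proof.* Let $K>K^*$ and $\boldsymbol\lambda^*=(\lambda^*,\dots,\lambda^*)$. By (4) and Lemma 2.1,

$$
\tilde{\mathcal L}(\boldsymbol x^*,\boldsymbol\lambda)\le f^*\le\mathcal L(\boldsymbol x,\lambda^*)=\tilde{\mathcal L}(\boldsymbol x,\boldsymbol\lambda^*),
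$$

and the first inequality is strict unless the local multipliers coincide. This holds for any optimal multiplier, so every saddle point of $\mathcal L$ gives one of $\tilde{\mathcal L}$. Conversely, let $(\boldsymbol x',\boldsymbol\lambda')$ be a saddle point of $\tilde{\mathcal L}$. Saddle points form a product set, so $\tilde{\mathcal L}(\boldsymbol x^*,\boldsymbol\lambda')=f^*$. Hence the $\lambda_i'$ coincide, and $(\boldsymbol x',\lambda_1')$ is a saddle point of $\mathcal L$.

Let $V=\frac12\|\boldsymbol x-\boldsymbol x^*\|^2+\frac12\|\boldsymbol\lambda-\boldsymbol\lambda^*\|^2$. Along (3), convexity and concavity give

$$
\dot V\le\tilde{\mathcal L}(\boldsymbol x^*,\boldsymbol\lambda)-\tilde{\mathcal L}(\boldsymbol x,\boldsymbol\lambda^*)\le f^*-\mathcal L(\boldsymbol x,\lambda^*)\le0
$$

almost everywhere. The trajectory is therefore bounded, and hence Lipschitz. Barbalat's lemma gives $\mathcal L(\boldsymbol x(t),\lambda^*)\to f^*$, and strict convexity gives $\boldsymbol x(t)\to\boldsymbol x^*$.

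For some $\zeta>0$ and all large $t$, the centered vector of the values $g_{ik}(x_i(t))$ thus has $\|\cdot\|_*$-norm at most $K-\zeta$. Let $y$ be $\lambda^k$ minus its mean. Since that mean is nonnegative, the normal cone contributes a nonpositive term to $y^T\dot\lambda^k$. Therefore

$$
\tfrac12\tfrac d{dt}\|y\|^2\le-\zeta|By|\le-\zeta\|y\|/\sqrt N,
$$

and $y$ vanishes after a finite time.

Finally, if $\lambda_k^*>0$, then constraint $k$ is active. Adding $\mathbf 1_S$ to the $k$th multipliers in $\boldsymbol\lambda^*$ changes $\tilde{\mathcal L}(\boldsymbol x^*,\cdot)$ by $\xi^k(S)-K|\partial S|$. If $K<\|\xi^k\|_*$, this is positive for some $S$. ∎

### B. Spreading Flows

The key step says that all nodes can simultaneously spread a unit of mass over $v$ nodes with link load $O(v^{1/d})$, just as on a $d$-dimensional lattice. These flows are used only in the analysis.

**Lemma 4.2.** For every $d\ge1$ and every integer $1\le v\le N$, there are a doubly stochastic matrix $P$ and a matrix $R\in\mathbb R^{m\times N}$ such that

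$$
B^TR=I-P,\qquad\max_{i,j}P_{ij}\le\frac1v,\qquad\max_e\sum_i|R_{ei}|\le\frac{8d\,v^{1/d}}{\kappa_d}.
$$

*Proof.* Consider nonnegative weights on the simple directed paths of $\mathcal G$, including paths of length zero. Let $P_{ji}$ be the total weight of the paths from $i$ to $j$. Call the weights admissible if $P$ is doubly stochastic with entries at most $1/v$. Let column $i$ of $R$ be the weighted sum of the signed link indicators of the paths starting at $i$. Then $B^TR=I-P$, and $\sum_i|R_{ei}|$ is at most the load of $e$, that is, the total weight of the paths through $e$.

Give the links lengths $\ell_e\ge0$ with $\sum_e\ell_e=1$, and let $r_{ij}$ be the resulting shortest-path distance. Put

$$
\tau(v)=\min\Big\{\sum_{i,j}P_{ij}r_{ij}:\ P\text{ doubly stochastic},\ P_{ij}\le1/v\Big\}.
$$

By the minimax theorem, the least maximum load of admissible weights is the maximum of $\tau(v)$ over all such lengths. We fix the lengths and bound $\tau(v)$.

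Clearly $\tau(1)=0$. By linear programming duality,

$$
\tau(v)=\max_{p,q\in\mathbb R^N}\Big\{p(\mathcal V)+q(\mathcal V)-\frac1v\sum_{i,j}h_{ij}\Big\},\qquad h_{ij}=(p_i+q_j-r_{ij})_+.\tag{5}
$$

Let $v\ge2$. The maximizers form a polyhedron on which $p(\mathcal V)+q(\mathcal V)\ge\tau(v)$. Choose a maximizer for which this sum is least. Then $q_j$ is the smallest maximizer of

$$
t\mapsto t-\frac1v\sum_i\big(t-(r_{ij}-p_i)\big)_+,
$$

which is the $v$th smallest of the numbers $r_{ij}-p_i$, $i\in\mathcal V$. The symmetric statement holds for $p_i$. This has two consequences.

First, each row and each column of $h$ has at most $v-1$ positive entries. Second, $|q_j-q_{j'}|\le\ell_e$ for every link $e=\{j,j'\}$, because an order statistic is 1-Lipschitz in the maximum norm. Hence $|h_{ij}-h_{ij'}|\le2\ell_e$, and this difference is nonzero for at most $2(v-1)$ indices $i$. Writing $h_i$ for row $i$, we obtain

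$$
\sum_i|Bh_i|\le4(v-1).
$$

Apply part 1) of Lemma 2.1 to each row, with $s=v-1$:

$$
\sum_{i,j}h_{ij}\le\frac{4s^2}{\kappa_d\min\{s,N-s\}^{1-1/d}}.
$$

Using the same $p,q$ in formula (5) for $\tau(v-1)$ gives

$$
\tau(v)-\tau(v-1)\le\frac1{v(v-1)}\sum_{i,j}h_{ij}\le\frac4{\kappa_d}\min\{s,N-s\}^{1/d-1}.
$$

Now sum these increments. Each value of $\min\{s,N-s\}$ occurs at most twice, so

$$
\tau(v)\le\frac8{\kappa_d}\sum_{s=1}^vs^{1/d-1}\le\frac{8d\,v^{1/d}}{\kappa_d}.\qquad∎
$$

We next compose these flows. For $1\le j\le J\le\lceil\log_2N\rceil$, let $P_j,R_j$ be given by Lemma 4.2 with $v=\min\{2^j,N\}$. Put

$$
Q_0=I,\qquad Q_j=P_jQ_{j-1},\qquad A=\sum_{j=1}^JR_jQ_{j-1},\qquad W_j=\frac{8d\,2^{j/d}}{\kappa_d}.\tag{6}
$$

Each $Q_j$ is doubly stochastic with entries at most $1/\min\{2^j,N\}$. The sum telescopes to $B^TA=I-Q_J$.

**Lemma 4.3.** For every integer $J\ge1$, there are a matrix $A$ and a doubly stochastic matrix $Q$ such that $B^TA=I-Q$, the entries of $Q$ are at most $1/\min\{2^J,N\}$, and every row of $A$ has Euclidean norm at most $55\sqrt J/\kappa_2$.

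*Proof.* We may assume $J\le\lceil\log_2N\rceil$. Use (6) with $d=2$. Fix a link and let $a_j$ be the corresponding row of $R_jQ_{j-1}$. Then $|a_j|\le W_j$ and $\|a_j\|_\infty\le2^{1-j}W_j$. For $j\le l$,

$$
|a_j^Ta_l|\le2^{1-l}W_jW_l=512\,\kappa_2^{-2}\,2^{-(l-j)/2}.
$$

Thus different scales are nearly orthogonal, and

$$
\Big\|\sum_ja_j\Big\|^2\le\frac{512J}{\kappa_2^2}\Big(1+\frac2{\sqrt2-1}\Big)\le\frac{55^2J}{\kappa_2^2}.\qquad∎
$$

### C. The Exact Gain

**Theorem 4.1.** Let Assumption 3.1 hold, let $d\ge1$ and $\delta\in(0,1)$, and put $\ell=\ln(4M/\delta)$. With probability at least $1-\delta$,

$$
K^*\le\frac{C_d\,b}{\kappa_d}\times
\begin{cases}
N^{1/d-1/2}\sqrt\ell,&1\le d<2,\\[2pt]
\sqrt{(\ell+\ln N)\ln N},&d=2,\\[2pt]
(\ell+\ln N)^{1/d},&d>2.
\end{cases}
$$

Conversely, on every connected graph, problem (2) with independent fair signs $\eta_i$ satisfies $\mathbb EK^*\ge1/(\sqrt6\,\kappa_2)$, and no gain below $K^*$ is exact for it.

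*Proof.* Fix $k$ and write $\xi=\xi^k$. Use (6) with $J=\lceil\log_2N\rceil$. All entries of $Q_J$ equal $1/N$, so $B^TA\xi=\xi$ and $\|\xi\|_*\le\|A\xi\|_\infty$. By a union bound over $k$, it suffices to bound $\|A\xi\|_\infty$ outside an event of probability $e^{-\ell}$.

For $d=2$, Lemmas 2.2 and 4.3 and a union bound over the $m\le N^2/2$ links give

$$
\|A\xi\|_\infty\le110\,b\sqrt{J(\ell+2\ln N)}/\kappa_2
$$

with the required probability.

Now let $d\ne2$. For $1\le j<J$ and $t>0$, Jensen's inequality and the bound on the entries of $P_j$ give

$$
e^{t\|Q_j\xi\|_\infty}\le2^{-j}\sum_ie^{t|(Q_{j-1}\xi)_i|}.
$$

The rows of $Q_{j-1}$ have squared norm at most $2^{1-j}$. Lemma 2.2 and Chernoff's bound therefore yield

$$
\mathbb P\big(\|Q_j\xi\|_\infty>b\sqrt{8s\,2^{-j}}\big)\le2^{J-j+1}e^{-s}.
$$

With $s=s_j\triangleq\ell+2(J-j)$, these probabilities sum to at most $e^{-\ell}$. Also $\|Q_j\xi\|_\infty\le2b$ always. Outside the exceptional event,

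$$
\|A\xi\|_\infty\le\sum_{j=0}^{J-1}W_{j+1}\|Q_j\xi\|_\infty\le\frac{C_d\,b}{\kappa_d}\sum_{j=0}^{J-1}2^{j/d}\min\big\{1,\sqrt{s_j2^{-j}}\big\}.
$$

For $d<2$, summing backward from $j=J-1$ bounds the last sum by $C_dN^{1/d-1/2}\sqrt\ell$. For $d>2$, use $s_j\le s_0$ and split the sum at $2^j=s_0$. Both parts are geometric and at most $C_ds_0^{1/d}$.

For the converse, $\xi=\eta-\bar\eta\mathbf 1$ in problem (2). Let $S$ attain $\kappa_2$, with $|S|\le N/2$. Then $\xi(S)=a^T\eta$ with $\|a\|^2=|S|(1-|S|/N)\ge|S|/2$. Khintchine's inequality $\mathbb E|a^T\eta|\ge\|a\|/\sqrt3$ and the bound $K^*\ge|\xi(S)|/|\partial S|$ give the estimate. The last assertion follows from Lemma 4.1, since $\lambda^*>0$. ∎

### D. Convergence under Link Faults

We sample (3) and keep the multipliers in a box. From any $x_i^0\in\Omega_i$ and $\lambda_i^0\in[0,\Lambda]^M$, node $i$ performs

$$
\begin{aligned}
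x_i^{t+1}&=\operatorname{proj}_{\Omega_i}(x_i^t-\alpha u_i^t),& u_i^t&\in\partial\big(f_i+(\lambda_i^t)^T\boldsymbol g_i\big)(x_i^t),\\
\lambda_i^{t+1}&=\operatorname{proj}_{[0,\Lambda]^M}(\lambda_i^t+\beta_iw_i^t),\quad& w_i^t&=\boldsymbol g_i(x_i^t)-K\sum_{j\in\mathcal N_i}s_{ij}^t,
\end{aligned}\tag{7}
$$

with step sizes $\alpha=D/(L\sqrt T)$ and $\beta_i=\Lambda/\big((b+K|\mathcal N_i|)\sqrt T\big)$. Its output is $\hat x_i=\frac1T\sum_{t<T}x_i^t$.

On an uncorrupted link, $s_{ij}^t=\operatorname{sgn}(\lambda_i^t-\lambda_j^t)$ componentwise, with $\operatorname{sgn}0=0$. On a corrupted link, $s_{ij}^t$ and $s_{ji}^t$ are arbitrary vectors in $[-1,1]^M$.

The relevant graph parameter measures how easily $\mathcal G$ can be broken into small pieces. Let $n_v(F)$ be the number of nodes that lie in components of size at most $v$ after the links in $F$ are deleted. Define

$$
\sigma_{\mathcal G}(\varepsilon)\triangleq\max_{\emptyset\ne F\subseteq\mathcal E}\ \max_{1\le v\le N/2}\ \frac{n_v(F)}{N\sqrt v}\,\min\Big\{1,\frac{\varepsilon m}{|F|}\Big\},\tag{8}
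$$

where $v$ is an integer. Taking $F=\mathcal E$ and $v=1$ shows that $\sigma_{\mathcal G}(\varepsilon)\ge\varepsilon$ for $\varepsilon\le1$.

Fix $\varepsilon\in(0,1/2]$ and any $\sigma\ge\sigma_{\mathcal G}(\varepsilon)$, and set

$$
J=\lceil2\log_2(1/\varepsilon)\rceil,\qquad\gamma=\frac{\sigma N}{\varepsilon m},\qquad K=1320\,b\gamma J.\tag{9}
$$

This gain may be far below $K^*$. The resulting loss is measured by

$$
\rho(\xi)\triangleq\max_{u\in[0,1]^N}\big\{\xi^Tu-K|Bu|\big\}.
$$

**Lemma 4.4.** For $\xi$ as in Lemma 2.2 and $K$ as in (9), $\mathbb E\rho(\xi)\le CbJ\sigma N$.

*Proof.* We partition the graph into pieces with a good constant $\kappa_2$, in the spirit of expander decompositions [16], and then route inside each piece.

*Step 1: the partition.* Choose a partition of $\mathcal V$ into parts $U$ that maximizes

$$
\sum_U\sqrt{|U|}-6\gamma X,
$$

where $X$ is the number of links between different parts. Let $S\subset U$ with $1\le|S|\le|U|/2$. Splitting off $S$ cannot improve the objective. Hence the number of links between $S$ and $U\setminus S$ is at least

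$$
\frac{\sqrt{|S|}+\sqrt{|U|-|S|}-\sqrt{|U|}}{6\gamma}\ge\frac{\sqrt{|S|}}{12\gamma}.
$$

So every part with at least two nodes induces a connected graph with $\kappa_2\ge1/(12\gamma)$.

*Step 2: few small parts.* Let $Z=\sum_{|U|\le N/2}\sqrt{|U|}$. At most one part has more than $N/2$ nodes, so comparison with the trivial partition gives $6\gamma X\le Z$.

For $0\le j\le J$, let class $j$ consist of the parts with $2^{j-1}<|U|\le\min\{2^j,N/2\}$. If the class is nonempty, let $v$ be the size of its largest part and let $F_j$ be the set of links leaving its parts. By (8),

$$
\sum_{U\text{ in class }j}\sqrt{|U|}\le\sqrt2\,\frac{n_v(F_j)}{\sqrt v}\le\sqrt2\,(\sigma N+\gamma|F_j|).
$$

We have $\sum_j|F_j|\le2X$. The parts with more than $2^J$ nodes contribute at most $N2^{-J/2}\le\varepsilon N\le\sigma N$ to $Z$. Therefore

$$
Z\le\sqrt2(J+1)\sigma N+2\sqrt2\,\gamma X+\sigma N\le\big(\sqrt2(J+1)+1\big)\sigma N+Z/2.
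$$

Since $J\ge2$, this gives $Z\le6J\sigma N$.

*Step 3: routing.* For any $z\in\mathbb R^m$, the identity $\xi^Tu=z^TBu+(\xi-B^Tz)^Tu$ shows that

$$
\rho(\xi)\le\sum_e(|z_e|-K)_++|\xi-B^Tz|.\tag{10}
$$

Apply Lemma 4.3 to each induced graph to obtain $A_U$ and $Q_U$, with $Q_U=1$ for a single node. These matrices do not depend on $\xi$. Let $z=A_U\xi_U$ on the links inside $U$, where $\xi_U$ is the restriction of $\xi$, and let $z=0$ on the other links.

Each $z_e$ is a linear form in $\xi$ whose coefficient vector has norm at most $660\gamma\sqrt J=K/(2b\sqrt J)$. By Lemma 2.2,

$$
\mathbb E(|z_e|-K)_+\le\int_K^\infty2e^{-Jt^2/K^2}\,dt\le\frac KJe^{-J}.
$$

Since $e^{-J}\le\varepsilon$, the first term in (10) has mean at most $1320\,b\sigma N$.

On $U$, the vector $\xi-B^Tz$ equals $Q_U\xi_U$. If $|U|>2^J$, the rows of $Q_U$ have norm at most $2^{-J/2}\le\varepsilon$, so $\mathbb E|Q_U\xi_U|\le\sqrt2\,b\varepsilon|U|$. If $|U|\le2^J$, then $Q_U$ is uniform averaging and $|Q_U\xi_U|=|\xi(U)|$.

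Lemma 2.2 gives $\mathbb E|\xi(U)|\le\sqrt2\,b\sqrt{|U|}$. For a part with more than $N/2$ nodes, we use instead $|\xi(U)|\le\sum_{U'\ne U}|\xi(U')|$, which holds because $\xi(\mathcal V)=0$. Thus the second term in (10) has mean at most $\sqrt2\,b\varepsilon N+2\sqrt2\,bZ$. Step 2 completes the proof. ∎

**Theorem 4.2.** Under Assumption 3.1, run (7) with the gain (9) for $T\ge\varepsilon^{-2}$ rounds. On every connected graph and against every $\varepsilon$-adversary,

$$
\mathbb E\operatorname{err}(\hat{\boldsymbol x})\le CMb\Lambda\,\sigma\ln(1/\varepsilon)+DL\varepsilon .
$$

*Proof.* We begin with the standard estimate for projected subgradient steps, as in [17]. Fix $\mu\in[0,\Lambda]^M$. Expanding $\|x_i^{t+1}-x_i^*\|^2$ and $\|\lambda_i^{t+1}-\mu\|^2$ and summing over $t$ gives

$$
\sum_{t<T}\sum_i\Big[(u_i^t)^T(x_i^t-x_i^*)+(w_i^t)^T(\mu-\lambda_i^t)\Big]\le\sqrt T\,\big[NDL+M\Lambda(bN+2Km)\big].\tag{11}
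$$

This holds for every realization and every $\mu$.

We bound the left side from below, omitting the index $t$. By convexity,

$$
\sum_iu_i^T(x_i-x_i^*)\ge f(\boldsymbol x)-f^*+\sum_i\lambda_i^T\big(\boldsymbol g_i(x_i)-\boldsymbol g_i(x_i^*)\big).
$$

Moreover,

$$
\sum_iw_i^T(\mu-\lambda_i)=\mu^T\boldsymbol g(\boldsymbol x)-\sum_i\lambda_i^T\boldsymbol g_i(x_i)+K\sum_{\{i,j\}\in\mathcal E}\big[s_{ij}^T(\lambda_i-\mu)+s_{ji}^T(\lambda_j-\mu)\big].
$$

The last bracket equals $|\lambda_i-\lambda_j|$ on an uncorrupted link. On a corrupted link it is at least $-2M\Lambda\ge|\lambda_i-\lambda_j|-3M\Lambda$. So the contribution of round $t$ to (11) is at least

$$
f(\boldsymbol x^t)+\mu^T\boldsymbol g(\boldsymbol x^t)-\tilde{\mathcal L}(\boldsymbol x^*,\boldsymbol\lambda^t)-3KM\Lambda|F_t|.
$$

By (4), $\tilde{\mathcal L}(\boldsymbol x^*,\boldsymbol\lambda^t)\le f^*+\Lambda\sum_k\rho(\xi^k)$. Average over $t$, apply Jensen's inequality, and maximize over $\mu$. This yields

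$$
N\operatorname{err}(\hat{\boldsymbol x})\le\Lambda\sum_k\rho(\xi^k)+\frac{3KM\Lambda}T\sum_{t<T}|F_t|+\frac{NDL+M\Lambda(bN+2Km)}{\sqrt T}.
$$

The first term depends on the placement alone, so the adversary's adaptivity does not affect it. Take expectations and use Lemma 4.4, together with $K\varepsilon m=1320\,bJ\sigma N$ and $T^{-1/2}\le\varepsilon\le\sigma$. ∎

### E. Optimality among All Algorithms

**Theorem 4.3.** For every connected graph, every $\varepsilon\in(0,1/2]$ and every distributed algorithm, there are a population of the form (2) and an $\varepsilon$-adversary such that

$$
\mathbb E\operatorname{err}(\hat{\boldsymbol x})\ge c\,\sigma_{\mathcal G}(\varepsilon).
$$

*Proof.* Let $F$ and $v$ attain the maximum in (8). With probability $\pi=\min\{1,\varepsilon m/|F|\}$, independently of the data, the adversary blanks all messages on $F$ in all rounds. Otherwise it does nothing. This respects the budget. Since $\operatorname{err}\ge0$, it suffices to study the first event, on which the output of a node depends only on the loads in its component of $(\mathcal V,\mathcal E\setminus F)$ and on the algorithm's randomness.

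Take $\theta=v^{-1/2}$ in (2) and let $\Delta(x,y)=\psi(x)-\psi(y)-\psi'(y)(x-y)\ge0$. Then

$$
N\operatorname{err}(\hat{\boldsymbol x})\ge\mathcal L(\hat{\boldsymbol x},\lambda^*)-f^*=\sum_i\Delta(\hat x_i,\bar\eta).\tag{12}
$$

Put $\mu=\theta/4$. Let $\eta^+$ and $\eta^-$ be vectors of independent signs with means $\mu$ and $-\mu$, respectively. Fix a node $i$ whose component $U$ has at most $v$ nodes. We couple the two vectors separately and independently on $U$ and on its complement.

On $U$, the relative entropy between the two laws is

$$
|U|\,\mu\ln\frac{1+\mu}{1-\mu}\le\frac83v\mu^2=\frac16.
$$

By Pinsker's inequality, we can make $\eta^+_U=\eta^-_U$ with probability at least $1/2$.

Outside $U$, use the monotone coupling independently at each node. The number $Y$ of disagreements is binomial, with mean $(N-|U|)\mu\ge N\mu/2\ge v\mu\ge1/4$. Hence $\mathbb EY^2\le5(\mathbb EY)^2$, and the Paley–Zygmund inequality gives $\mathbb P(Y\ge\mathbb EY/2)\ge1/20$.

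Finally, $\mathbb E(\bar\eta^\pm)^2\le\mu^2+1/N\le\theta^2$, so each event $|\bar\eta^\pm|>13\theta$ has probability at most $1/169$. With probability at least $1/40-2/169>1/80$, we therefore have

$$
\eta^+_U=\eta^-_U,\qquad\bar\eta^+-\bar\eta^-=2Y/N\ge\theta/8,\qquad|\bar\eta^\pm|\le13\theta.
$$

On this event, with the same randomness in both runs, node $i$ produces the same output $x$.

Let $y$ be the midpoint of $\bar\eta^-$ and $\bar\eta^+$. On $[-13\theta,13\theta]$ we have $\psi''\ge170^{-3/2}/\theta$. If $x\le y$, convexity gives

$$
\Delta(x,\bar\eta^+)\ge\Delta(y,\bar\eta^+)\ge\frac{170^{-3/2}}{2\theta}\Big(\frac\theta{16}\Big)^2.
$$

If $x\ge y$, the same bound holds for $\Delta(x,\bar\eta^-)$. Under the equal mixture of the two laws, it follows that $\mathbb E\Delta(\hat x_i,\bar\eta)\ge c\theta$ when the adversary is active.

There are $n_v(F)$ such nodes, so (12) gives

$$
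\mathbb E\operatorname{err}(\hat{\boldsymbol x})\ge c\,\pi\,n_v(F)\,\theta/N=c\,\sigma_{\mathcal G}(\varepsilon).
$$

Given the number of positive loads, their placement under the mixture is uniform. Hence some fixed population satisfies the same bound. ∎

**Remark 4.1.** Take $\sigma=\sigma_{\mathcal G}(\varepsilon)$ and consider all problems with the constants of (2). Theorems 4.2 and 4.3 place the minimax error of every connected graph between

$$
c\,\sigma_{\mathcal G}(\varepsilon)\qquad\text{and}\qquad C\,\sigma_{\mathcal G}(\varepsilon)\ln(1/\varepsilon).
$$

Thus auxiliary states, long messages and additional rounds can together improve on (7) by at most a factor $O(\ln(1/\varepsilon))$. By the same two bounds, an adaptive adversary that moves and lies is at most that factor more harmful than one that only silences a set of links chosen in advance.

## V. Examples

The first example evaluates the theorems on familiar networks. The other two show that all three orders in Theorem 4.1 are attained, using problem (2) with independent fair signs.

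**Example 5.1 (grids and cycles).** Summing the isoperimetric inequality over the small components gives $n_v(F)\le2|F|v^{1/d}/\kappa_d$. With $\varepsilon'=2\varepsilon m/(\kappa_dN)$, it follows that

$$
\sigma_{\mathcal G}(\varepsilon)\le\max_{v\ge1}\frac{\min\{1,\varepsilon'v^{1/d}\}}{\sqrt v}\le(\varepsilon')^{\min\{1,d/2\}}.
$$

On bounded-degree graphs of isoperimetric dimension at least two, $\sigma_{\mathcal G}(\varepsilon)$ is therefore of order $\varepsilon$. A gain of order $b\ln(1/\varepsilon)$, bounded independently of $N$, gives error $O(\varepsilon\ln(1/\varepsilon))$. Even a complete graph has minimax error at least $c\varepsilon$. In the absence of faults, the choice $\varepsilon=T^{-1/2}$ gives the rate $O(\ln T/\sqrt T)$ uniformly in $N$.

Square and cubic grids belong to this class, since the $d$-dimensional grid with equal sides has $\kappa_d\ge1$ [18]. On a cycle with $N\ge4/\varepsilon$, the parameter $\sigma_{\mathcal G}(\varepsilon)$ is instead of order $\sqrt\varepsilon$. The lower bound comes from cutting the cycle into $\lfloor\varepsilon N\rfloor$ nearly equal arcs.

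Random placement cannot be dropped. On a square grid of even side, silence the $\sqrt N$ links between the two halves. Take $\theta=1$, put loads $+1$ on the left, and put either all $+1$ or all $-1$ on the right. The left half cannot tell whether $\bar\eta$ is $1$ or $0$. By (12), every algorithm has error at least $c$ in one of the two cases.

**Example 5.2 (dimensions $d\ne2$).** Take $r$ disjoint cliques of size $s\ge2$, with $rs\le N/4$. Join each of them by $q=\lceil s^{1-1/d}\rceil$ links to a clique $H$ on the remaining nodes.

Let $1\le|S|\le N/2$. If $S$ meets $H$, then $|\partial S|\ge|H|-1\ge|S|$. Otherwise, each small clique that meets $S$ contributes at least $\min\{q,s-1\}\ge s^{1-1/d}/2$ links to $\partial S$. By subadditivity of $t\mapsto t^{1-1/d}$, we get $\kappa_d\ge1/2$.

For $d<2$, take $r=1$ and $s=\lfloor N/4\rfloor$. The converse in Theorem 4.1 gives $\mathbb EK^*\ge c\sqrt s/q\ge cN^{1/d-1/2}$.

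For $d>2$, take $s=\lfloor\frac12\log_2N\rfloor$ and $r=\lfloor N/(4s)\rfloor$. With probability tending to one, $\bar\eta\le1/2$ and some small clique has only positive loads. Then $K^*\ge s/(2q)\ge c(\ln N)^{1/d}$.

**Example 5.3 (the critical dimension).** We construct planar graphs of degree at most four with $\kappa_2\ge1/\sqrt6$ and $\mathbb EK^*\ge c\ln N$. They are grids with slits at all scales, reminiscent of the slit carpets in [19].

Define words by $\omega_0=\emptyset$ and $\omega_{j+1}=\omega_j\,j\cdots j\,\omega_j$, where the letter $j$ is repeated $3^j$ times. The length of $\omega_j$ is $3^j-2^j$. Take a grid with $3^n$ rows. Label its first $3^n$ columns by $n$ and the remaining columns by $\omega_n$. Then $9^n\le N\le2\cdot9^n$.

For each $j$, divide the rows into consecutive *$j$-bands* of $3^j$ rows. Keep all horizontal links. In a column with label $j$, keep only the vertical links inside $j$-bands.

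*Isoperimetry.* Let $k=|\partial S|\ge1$. If $k\ge3^n$, then $\min\{|S|,N-|S|\}\le k^2$. Otherwise choose $j\le n$ with $3^{j-1}\le k<3^j$. Call a row or column *clean* if it contains no link of $\partial S$.

Some column with label $n$ is clean, so all clean rows lie on the same side of the cut. Replacing $S$ by its complement if necessary, assume that they lie outside $S$. Every $j$-band contains a clean row. Hence every clean column with label at least $j$ lies outside $S$.

The labels below $j$ occur in copies of $\omega_j$, separated by at least $3^j$ labels that are at least $j$. Any $2\cdot3^j$ consecutive columns therefore include more than $k$ columns with label at least $j$, one of which is clean. So each maximal horizontal interval of $S$ has fewer than $2\cdot3^j\le6k$ nodes. No such interval is a whole row, and each has its own link of $\partial S$ at one end. Thus $|S|\le6k^2$, which proves $\kappa_2\ge1/\sqrt6$.

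*A heavily loaded cut.* A *$j$-block* is the intersection of a $j$-band with the columns of a copy of $\omega_j$. We select recursively a subset of each block that is an initial segment in every row and cuts no vertical link. Let $\Gamma_j$ be its expected total load, with $\Gamma_0=0$.

A $(j+1)$-block consists of three bands. Each contains a left $j$-block, a $3^j\times3^j$ square and a right $j$-block. If the square has positive load, take the whole left block, the square, and the selected subset of the right block. Otherwise take only the selected subset of the left block. By independence and Khintchine's inequality,

$$
\Gamma_{j+1}\ge3\Big(\Gamma_j+\frac{3^j}{2\sqrt3}\Big),\qquad\text{so}\qquad\Gamma_n\ge\frac{n3^n}{2\sqrt3}.
$$

Let $S$ consist of the first $3^n$ columns and the selected subset of the $n$-block. Then $|\partial S|\le3^n$, and

$$
3^nK^*\ge\xi(S)\ge\eta(S)-|\eta(\mathcal V)|.
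$$

Taking expectations gives $\mathbb EK^*\ge n/(2\sqrt3)-\sqrt2$, which is at least $c\ln N$ for large $n$.

## VI. Conclusion

For randomly placed agents, the gain that makes the modified Lagrangian of [1] exact is governed by isoperimetry. Its sharp order changes from polynomial to logarithmic at dimension two. With a gain tuned to the fault rate, the sampled dynamics is within a factor $O(\ln(1/\varepsilon))$ of the best distributed algorithm on every connected graph. The tuning requires $\varepsilon$ and an upper bound on $\sigma_{\mathcal G}(\varepsilon)$, and we have not optimized the constants. The logarithm in Theorem 4.1 is necessary, but we do not know whether another algorithm can remove the one in Theorem 4.2 on all graphs.
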